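# HÖLDER CONTINUITY OF THE DUAL VARIABLE IN GAUSS-TV RESTORATION OF BOUNDED IMAGES IN DIMENSIONS TWO TO SEVEN

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L^2$-regularization of the Fenchel dual of total variation (TV) restoration leads to the Gauss-TV, or Huber, model. We consider this model with the Euclidean norm and without an additional $H^1$-term. For denoising of bounded data in dimensions $2\le d\le7$, we prove that the dual solution is locally Hölder continuous, with exponent and bound independent of the regularization parameter. Hence the dual solutions converge locally uniformly to a Hölder continuous dual solution of the TV problem. On rectangular domains both statements hold up to the boundary. They follow from a local regularity theorem for vector fields of least $L^2$-norm with prescribed bounded divergence and modulus at most one. That theorem also covers the stress in scalar Hencky plasticity with bounded body force, and it is false for every $d\ge8$.

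**Key words.** Fenchel duality, total bounded variation, Huber regularization, Hölder regularity, Liouville theorem, Hencky plasticity

**AMS subject classifications.** 49N60, 49N15, 49Q05, 94A08

## 1. Introduction

Primal-dual methods for TV restoration compute, along with the image, a vector field $p$ with $|p|\le\alpha$. This field is in general not unique. Hintermüller and Stadler [13] remove the ambiguity by a Tikhonov term with parameter $\gamma$ in the dual problem, and show that this amounts to a local smoothing of the TV term. Their Newton method estimates the active set $\{|p_\gamma|=\alpha\}$. In function space, with an additional $H^1$-term, they obtain weak $L^2$-convergence of $p_\gamma$ as $\gamma\to0$. This leaves open whether $p_\gamma$ has pointwise values that are stable in the limit. Without the $H^1$-term, which is the setting of their computations, the primal equation is degenerate on the active set, and continuity of $p_\gamma$ is not evident even for fixed $\gamma$.

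Little regularity can be expected of an arbitrary dual solution of the TV problem. Chambolle, Goldman, and Novaga [9] showed for $d=2,3$ that regular points of the level surfaces of the image are Lebesgue points of the dual field. The underlying rigidity property of divergence-free fields fails for $d\ge4$ [15]. Moreover, there are bounded planar data for which no dual solution is Hölder continuous with exponent above $1/2$; see [4] and [3, Corollary 2.2].

The regularized dual problem is closely related to the stress problem of scalar Hencky plasticity. For regular loads the stress belongs to $H^1_{\rm loc}$, by work of Seregin and of Bensoussan and Frehse; see [1, section 4] and [5]. In the plane and without load, a stream function turns the problem into one with a gradient constraint, for which there is a $C^1$-theory [7, 11]. Continuity and the characteristic structure of planar stresses are studied in [1, 2]. These results do not cover loads that are merely bounded, as they are for images with edges.

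The aim of this paper is to show that the regularization of [13] selects a Hölder continuous field, uniformly in $\gamma$, whenever $2\le d\le7$ and the divergence of the field is uniformly bounded. We treat the Euclidean norm and omit the $H^1$-term ($r=s=2$ and $\mu=0$ in [13]). The exponent is not explicit.

The proof has two parts. The first shows that small mean oscillation decays like a power, by playing the slack of the constraint against its multiplier. The second is a Liouville theorem: a nonconstant entire solution would produce a hyperplane of maximal flux, and a Harnack argument along that hyperplane excludes this. We borrow the test functions of the monotonicity formula [19], the penalization device of [10], and the flux argument of [9, 15].

Section 2 states the results. Section 3 introduces smooth approximations and proves compactness. Sections 4 and 5 contain the two parts of the proof.

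We write $B_r(x)$ for open balls, $B_r=B_r(0)$, $\langle v\rangle_r$ for the mean of $v$ over $B_r$, and $\operatorname{Per}$ for perimeter. The notation $X\lesssim Y$ means $X\le CY$, with $C$ depending only on constants already fixed. For the field $\sigma$ under consideration,
$$E(r)=\big\langle|\sigma-\langle\sigma\rangle_r|^2\big\rangle_r .$$

## 2. The regularized Fenchel dual and minimal flows

### 2.1. The dual problem

Let $\Omega\subset\mathbb R^d$ be open and bounded, $K$ a bounded operator on $L^2(\Omega)$, $z\in L^2(\Omega)$, $\alpha>0$, and $\gamma\ge0$. Consider
$$(\mathcal P_\gamma)\qquad\inf_{u\in H^1_0(\Omega)}\ \frac12\|Ku-z\|_{L^2}^2+\alpha\int_\Omega\Phi_\gamma(\nabla u)\,dx,$$
where $\Phi_0(\xi)=|\xi|$ and $\Phi_\gamma(\xi)=\inf_{\hat\xi}\{|\hat\xi|+|\xi-\hat\xi|^2/(2\gamma)\}$ for $\gamma>0$. Up to sign and an additive constant, the Fenchel dual is
$$(\mathcal P^\star_\gamma)\qquad\min_{p,q\in L^2}\ \frac12\|q+z\|_{L^2}^2+\frac\gamma{2\alpha}\|p\|_{L^2}^2\quad\text{subject to }|p|\le\alpha,\ \operatorname{div}p=K^*q .$$
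For $\gamma>0$ it has a unique solution $(p_\gamma,q_\gamma)$. For $\gamma=0$ the component $q_0$ is unique, and $p_0$ denotes the solution of least norm. Thus each $p_\gamma$ has least norm among the feasible fields with the same divergence.

**DEFINITION 2.1.** Let $\sigma$ be a vector field on an open set $U$ with $|\sigma|\le1$ and $\operatorname{div}\sigma\in L^\infty(U)$. A *competitor* is a field $\tau$ with $|\tau|\le1$ such that $\tau-\sigma$ is divergence-free and compactly supported in $U$. We call $\sigma$ a *minimal flow* if $\int(|\tau|^2-|\sigma|^2)\ge0$ for all competitors, or equivalently if $\int\sigma\cdot(\tau-\sigma)\ge0$ for all competitors. An *entire flow* is a divergence-free minimal flow in $\mathbb R^d$.

The stress in scalar Hencky plasticity with bounded body force is a minimal flow, by the principle of least complementary energy.

### 2.2. Main results

**THEOREM 2.2.** *There are $\beta,C>0$ such that, for $2\le d\le7$, every minimal flow in $B_{2R}\subset\mathbb R^d$ has a representative satisfying*
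$$|\sigma(x)-\sigma(\tilde x)|\le C\Big(\big(R^{-1}+\|\operatorname{div}\sigma\|_{L^\infty}\big)|x-\tilde x|\Big)^\beta\qquad(x,\tilde x\in B_R).$$
*For every $d\ge8$ there is a divergence-free minimal flow in a ball that has no continuous representative.*

**THEOREM 2.3.** *For $2\le d\le7$ every entire flow is constant.*

**THEOREM 2.4.** *Let $2\le d\le7$. Assume either that $K=\mathrm{id}$ and $z\in L^\infty(\Omega)$, or that $K^*$ is bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$.*

1. *The family $(p_\gamma)_{\gamma\ge0}$ is bounded in $C^{0,\beta}_{\rm loc}(\Omega)$, and $p_\gamma\to p_0$ locally uniformly as $\gamma\to0$. If $\Omega$ is a rectangular box, both statements hold on $\overline\Omega$.*
2. *The inactive sets $\mathcal I_\gamma=\{x\in\Omega:|p_\gamma(x)|<\alpha\}$ are open. Every compact subset of $\mathcal I_0$ lies in $\mathcal I_\gamma$ for small $\gamma$.*
3. *If $K=\mathrm{id}$, the restored image $u_\gamma=z+\operatorname{div}p_\gamma$ satisfies $\nabla u_\gamma=\gamma p_\gamma/\alpha$ in $\mathcal I_\gamma$.*

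*Proof, assuming Theorem 2.2.* Under the second assumption, comparison with $(0,0)$ gives $\|q_\gamma\|_{L^2}\le2\|z\|_{L^2}$, so $\operatorname{div}p_\gamma$ is uniformly bounded.

For $K=\mathrm{id}$, the duality gap at $u$ is
$$\frac12\|u-u_\gamma\|_{L^2}^2+\int_\Omega\Big(\alpha\Phi_\gamma(\nabla u)+\frac\gamma{2\alpha}|p_\gamma|^2-p_\gamma\cdot\nabla u\Big).\tag{2.1}$$
Both terms are nonnegative, and by Fenchel duality they tend to zero along every minimizing sequence. Truncating such a sequence gives $|u_\gamma|\le\|z\|_{L^\infty}$. Hence Theorem 2.2 applies to $p_\gamma/\alpha$ with uniform constants in both cases.

On a box, extend $p_\gamma$ periodically by reflections, with the normal component even and the tangential components odd. The divergence remains bounded. The feasible periodic field of least norm with this divergence is unique, so it has the same symmetries and must equal the extension. Thus the extension, divided by $\alpha$, is a minimal flow in all small balls.

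Comparison with $(p_0,q_0)$ shows that $\|p_\gamma\|_{L^2}\le\|p_0\|_{L^2}$ and that weak limits solve $(\mathcal P_0^\star)$. Hence $p_\gamma\to p_0$ in $L^2$, and the Arzelà–Ascoli theorem gives assertions 1 and 2.

Where $|p_\gamma|\le\alpha-s$, the integrand in (2.1) is at least $s|\nabla u-\gamma p_\gamma/\alpha|-\gamma s^2/(2\alpha)$. Insert a minimizing sequence, divide by $s$, and let $s\to0$. This proves assertion 3. ∎

### 2.3. Calibrated sets

Let $\sigma$ be divergence-free with $|\sigma|\le1$, and let $S$ have locally finite perimeter. Mollification gives
$$\int_S\sigma\cdot\nabla\vartheta\le\int\vartheta\,d|D\chi_S|\qquad(0\le\vartheta\in C^1_c).$$
We say that $\sigma$ *calibrates* $S$ if equality always holds. By taking $\vartheta=1$ on large compact sets, one sees that $S$ then minimizes perimeter, and that every competitor of $\sigma$ also calibrates $S$. For $d\le7$, every nontrivial perimeter minimizer in $\mathbb R^d$ is a half-space [20, 16].

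*Proof of the last assertion of Theorem 2.2.* The Simons cone in $\mathbb R^8$ bounds a set calibrated by some field $\xi$ [6]. Among the competitors of $\xi$ that agree with it outside $\overline B_1$, take the one of least norm in $B_1$. It is a minimal flow in $B_1$ and calibrates the same set. A continuous representative would equal the unit normal on the regular part of the cone, which has no limit at the origin. For $d>8$, use the product of the cone with $\mathbb R^{d-8}$. ∎

If $\sigma$ is a minimal flow in $U$, then $(\sigma,0)$ is one in $U\times\mathbb R^k$, as one sees by averaging a competitor over a large cube in the new variables. **We therefore assume $d=7$ from now on.**

## 3. Smooth approximations and their limits

### 3.1. Smooth solutions

Fix a smooth, positive, nonincreasing function $\kappa$ with $\kappa=1$ on $(-\infty,0]$ and $\kappa(s)\le2e^{-s}$. Put
$$\rho_\varepsilon(w)=\int_0^w\kappa\Big(\frac{s-1}\varepsilon\Big)ds,\qquad\varphi_\varepsilon(\xi)=\int_0^{|\xi|}\rho_\varepsilon,\qquad a_\varepsilon=\nabla\varphi_\varepsilon .$$
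Then $\rho_\varepsilon(w)=w$ for $w\le1$, and $1\le\rho_\varepsilon\le1+2\varepsilon$ otherwise. Also $0<a_\varepsilon'\le I$. Throughout, $\varepsilon$ is smaller than a suitable absolute constant.

An *$\varepsilon$-solution in $B_R$* is a smooth Lipschitz function $u$ for which $\sigma=a_{\varepsilon'}(\nabla u)$, with some $\varepsilon'\le\varepsilon$, satisfies $R|\operatorname{div}\sigma|\le\varepsilon$. This notion is preserved by restriction to smaller balls and by the scaling $u(r\,\cdot)/r$. We write
$$w=|\nabla u|,\quad\nu=\nabla u/w,\quad P=I-\nu\otimes\nu,\quad\rho=\rho_{\varepsilon'}(w),\quad f=\operatorname{div}\sigma .$$
Thus $\sigma=\rho\nu$ and $A:=a_{\varepsilon'}'(\nabla u)=(\rho/w)P+\rho'\,\nu\otimes\nu$.

**LEMMA 3.1.** *Let $\sigma$ be a minimal flow in $B_{2R}$ with $R|\operatorname{div}\sigma|\le\varepsilon/2$. Then $\sigma$ is the $L^2(B_R)$-limit of the fields $\sigma_j=a_{\varepsilon_j}(\nabla u_j)$ of $\varepsilon$-solutions in $B_R$, with $\varepsilon_j\to0$. If $\operatorname{div}\sigma=0$, one can take $\operatorname{div}\sigma_j=0$.*

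The proof is given in Appendix A.

Two estimates hold on every ball $B_r(x)$ in the domain of an $\varepsilon$-solution. First, the divergence theorem gives, for $a<b$ and every regular value $t$,
$$\int_{B_r(x)\cap\{a<u<b\}}\rho w\lesssim(b-a)r^{d-1},\qquad\int_{B_r(x)\cap\{u=t\}}\rho\,d\mathcal H^{d-1}\lesssim r^{d-1}.\tag{3.1}$$
Since $w\le\rho w+1$, truncations of $u$ are locally bounded in BV. Second,
$$|B_r(x)\cap\{u>u(x)-r\}|\gtrsim r^d,\qquad|B_r(x)\cap\{u<u(x)+r\}|\gtrsim r^d.\tag{3.2}$$
Indeed, the field $(-\sigma,1)$ on $\mathbb R^{d+1}$ has flux density $(1+\rho w)/\sqrt{1+w^2}\ge1$ through the graph of $u$. Let $v(s)>0$ be the volume of the subgraph, or of the supergraph, in the ball of radius $s\le r$ about $(x,u(x))$. The divergence theorem and the isoperimetric inequality give $v^{d/(d+1)}\lesssim v'+\varepsilon v/r$. The last term can be absorbed, so $v(r)\gtrsim r^{d+1}$. This implies (3.2).

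### 3.2. Compactness

An *approximating sequence* for a field $\sigma$ on $\mathbb R^d$ consists of $\varepsilon_j$-solutions $u_j$ in $B_{R_j}$ with $\varepsilon_j\to0$, $R_j\to\infty$, and $\sigma_j\to\sigma$ weakly in $L^2_{\rm loc}$. Clearly $|\sigma|\le1$ and $\operatorname{div}\sigma=0$.

**LEMMA 3.2.** *Suppose that an approximating sequence satisfies $u_j(\tilde x_j)-u_j(x_j)\to\infty$, where $x_j\to x$ and $\tilde x_j\to\tilde x$. Then $\sigma$ calibrates an open half-space $S$ with $x\in\overline S$ and $\tilde x\notin S$.*

*Proof.* By the pigeonhole principle there are intervals
$$[s_j,s_j+1]\subset[u_j(x_j)+1,\ u_j(\tilde x_j)-1]$$
such that the measure of $\{s_j<u_j<s_j+1\}$ tends to zero on every bounded set. Let $v_j$ be the truncation of $s_j+1-u_j$ to $[0,1]$. By (3.1), a subsequence converges in $L^1_{\rm loc}$ to some $\chi_S$. For $\vartheta\ge0$,
$$\int\vartheta|\nabla v_j|\le-\int\vartheta\,\sigma_j\cdot\nabla v_j+o(1)\longrightarrow\int_S\sigma\cdot\nabla\vartheta .$$
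Thus $\sigma$ calibrates $S$. By (3.2), $S$ has positive lower density at $x$, and its complement has positive lower density at $\tilde x$. ∎

**LEMMA 3.3.** *The limit of an approximating sequence is an entire flow, and $\sigma_j\to\sigma$ strongly in $L^2_{\rm loc}$.*

*Proof.* Pass to a subsequence such that, on every rational ball, the oscillation of $u_j$ is either bounded or tends to infinity. Let $O$ be the union of the balls of the first kind. Let $\tau$ be a competitor of $\sigma$.

By Lemma 3.2, every $x\notin O$ lies on the boundary of a half-space calibrated by $\sigma$, and hence by $\tau$. If $x$ is a Lebesgue point of both fields, both equal the unit normal there. Thus $\sigma=\tau$ and $|\sigma|=1$ almost everywhere outside $O$. In particular, the convergence is strong outside $O$.

Take finitely many balls of the first kind. Let $I_j$ be the union of their images under $u_j$, and put $v_j=|I_j\cap(-\infty,u_j)|$. These functions are bounded in $L^\infty$ and in $\mathrm{BV}_{\rm loc}$. If $\vartheta\ge0$ is a cutoff equal to one near the support of $\tau-\sigma$, then
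$$\int\vartheta(\sigma_j-\tau)\cdot\nabla v_j=-\int v_j(\sigma_j-\tau)\cdot\nabla\vartheta+o(1)\longrightarrow0 .$$
The vector $\nabla u_j-\sigma_j$ is a nonnegative multiple of $\sigma_j$ and vanishes where $|\sigma_j|\le1$. Therefore
$$(\sigma_j-\tau)\cdot\nabla v_j\ge\chi_{I_j}(u_j)\,(\sigma_j-\tau)\cdot\sigma_j .$$
Letting the chosen balls exhaust $O$, we obtain $\limsup\int\vartheta(\sigma_j-\tau)\cdot\sigma_j\le0$. The choice $\tau=\sigma$ gives strong convergence. A general $\tau$ then gives minimality. ∎

By Lemmas 3.1 and 3.3 and a diagonal argument, the entire flows form a compact subset of $L^2_{\rm loc}$.

## 4. Decay of small oscillation

### 4.1. Slack and multiplier

Choose a smooth convex function $\Psi$ with $\Psi=0$ on $(-\infty,\varepsilon/4]$, $\Psi'=1$ on $[\varepsilon,\infty)$, and $\Psi''\le2/\varepsilon$. For an $\varepsilon$-solution define
$$m=\tfrac12(1-w^2)_+,\qquad n=\Psi(m),\qquad\lambda=\big(\varphi_{\varepsilon'}(\nabla u)-\tfrac12\big)_+ .$$
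The smooth function $n$ measures the slack in $|\sigma|\le1$, and $\lambda$ plays the role of the multiplier. We have
$$n\lambda=0,\qquad0\le m-n\le\varepsilon,\qquad|\nabla u-\sigma|\le(w-1)_+\le\lambda\le\rho w .$$

For $0<s<R$, let $\psi_{s,R}\ge0$ be the radial $C^{1,1}$-function supported in $\overline B_R$ with
$$\nabla\psi_{s,R}(x)=-\big(\max(|x|,s)^{1-d}-R^{1-d}\big)_+x .$$
For every orthogonal projection $P$ of rank $d-1$, differentiation gives
$$P:\nabla^2\psi_{s,R}\le(d-1)\big(R^{1-d}\chi_{B_R}-s^{1-d}\chi_{B_s}\big).\tag{4.1}$$

**LEMMA 4.1.** *For an $\varepsilon$-solution in $B_2$ there are functions $Q,Z\ge0$ and a field $Y$ with $|Y|\le\varepsilon$ such that*
$$\Delta n=Z-Q-\varepsilon-\operatorname{div}Y,\qquad\int_{B_1}Q\lesssim E(2)+\varepsilon.\tag{4.2}$$
*Moreover, for $x\in B_{1/2}$ and $s\le1/2$,*
$$\int_{B_s(x)}\lambda\lesssim s^{d-1}\big(\langle\lambda\rangle_1+\varepsilon\big).\tag{4.3}$$

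*Proof.* Put $Q=\operatorname{tr}\big((A\nabla^2u)^2\big)\ge0$. If $\tau=\sigma-c$ with $c$ constant, then
$$\partial_i\partial_j(\tau_i\tau_j)=Q+2\operatorname{div}(f\tau)-f^2.\tag{4.4}$$
Testing with a cutoff bounds $\int_{B_1}Q$.

On $\{w<1\}$ we have $\Delta m=-Q-\sigma\cdot\nabla f$. With $Y=\Psi'(m)f\sigma$, the identity in (4.2) therefore holds for
$$Z=\Psi''\big(|\nabla m|^2+f\sigma\cdot\nabla m\big)+(1-\Psi')Q+\Psi'f^2+\varepsilon .$$
This is at least $\varepsilon-\Psi''f^2/4\ge0$.

The tensor $T=\sigma\otimes\nabla u-\varphi_{\varepsilon'}(\nabla u)I$ satisfies $\operatorname{div}T=f\nabla u$. For $w\ge1$ we have
$$\rho w-\varphi_{\varepsilon'}=\tfrac12+\int_1^ws\rho'(s)\,ds=\tfrac12+O(\varepsilon).$$
Considering $w\le1$ and $w\ge1$ separately, we obtain
$$T=\sigma\otimes\sigma+(n-\tfrac12)I-\lambda P+O(\varepsilon).$$
Together with (4.2) and (4.4), this gives, for compactly supported $\psi\ge0$,
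$$\int\lambda P:\nabla^2\psi\ge\int Z\psi-C\varepsilon\int\big(\psi+(1+\lambda)|\nabla\psi|+|\nabla^2\psi|\big).$$

Take $\psi=\psi_{s,1/2}(\cdot-x)$, and put $\Theta=\sup_{s\le1/2}s^{1-d}\int_{B_s(x)}\lambda$, which is finite. Summation over dyadic annuli bounds the last integral by $C(1+\Theta)$. By (4.1), $\Theta\lesssim\langle\lambda\rangle_1+\varepsilon(1+\Theta)$, and (4.3) follows. ∎

### 4.2. Improvement of oscillation

We use two classical tools. The first is the trace inequality [18], combined with Poincaré's inequality. If a measure $\omega$ on $B_{1/2}$ satisfies $\omega(B_s(x))\le\Theta s^{d-1}$ for all balls, then
$$\int|n-\langle n\rangle_1|\,d\omega\lesssim\Theta\int_{B_1}|\nabla n|.\tag{4.5}$$

The second concerns $\Lambda$-minimizers in $B_1$. These are sets $F$ with $\operatorname{Per}(F,B_1)\le\operatorname{Per}(F',B_1)+\Lambda|F\triangle F'|$ whenever $F\triangle F'\Subset B_1$. Put $\operatorname{fl}_F(r)=\min_Hr^{-d}|(F\triangle H)\cap B_r|$, the minimum being over half-spaces.

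- **(R1)** If $\partial H$ meets $\overline B_{1/4}$ and $s=|(F\triangle H)\cap B_1|+\Lambda$ is small, then in $B_{1/2}$ the set $F$ is the subgraph over $\partial H$ of a function with $C^{1,1/4}$-norm at most $Cs$.
- **(R2)** There is $\theta_1\in(0,1/8)$ such that $\operatorname{fl}_F(\theta_1)\le\frac12\operatorname{fl}_F(1)+C\Lambda$.

Statement (R1) is the small-excess theorem [16, Part III], followed by the linear $C^{1,1/4}$-estimate for the graph equation [12, Chapter 8]. If $\operatorname{fl}_F(1)+\Lambda$ is small, (R2) follows from (R1) and the density estimates. If only $\Lambda$ is small, it follows by compactness from the interior curvature bound for perimeter minimizers in dimension at most seven. Otherwise it is trivial.

**PROPOSITION 4.2.** *There are $N\ge2$ and $\eta_0>0$ with the following property. For every $0<\eta\le\eta_0$ there is $r_\eta\in[\eta^N,\eta]$ such that every $\eta^N$-solution in $B_1$ with $E\le\eta$ on $[r_\eta,1]$ satisfies $E(r_\eta)\le\eta^{1.04}$.*

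*Proof.* Put $\varepsilon=\eta^N$ and $r_1=\eta^{N_1}$, where $N_1=2+\log_2(1/\theta_1)$. The constant $N$ is fixed in Step 1, and $\eta_0$ is chosen last. Define
$$M(r)=\langle n\rangle_r,\qquad G(r)=r\langle|\nabla n|^{8/7}\rangle_r^{7/8},\qquad L(r)=\langle\lambda\rangle_r .$$

*Step 1: either the slack or the multiplier becomes small.* Let $r\le1/2$ satisfy $E(2r)\le\eta$, and rescale $r$ to $1$. For $\theta\le1/8$, let $\psi$ be the radial function supported in $\overline B_1$ with $\Delta\psi=\chi_{B_1}/|B_1|-\chi_{B_\theta}/|B_\theta|$. It is positive in $B_1$. Testing (4.2) with it gives
$$M(\theta)+c\int_{B_{1/2}}Z\le M(1)+C_\theta\eta .$$
Subtract from $n$ the Newtonian potential of $\chi_{B_{1/2}}(Z-Q-\varepsilon)-\operatorname{div}(\chi_{B_{1/2}}Y)$. Since $8/7<d/(d-1)$, this potential has $W^{1,8/7}(B_1)$-norm at most $C(\int_{B_{1/2}}Z+\eta)$. The remainder is harmonic in $B_{1/2}$. Hence
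$$G(\theta)\le C_0\theta\min\{G(1),M(1)\}+C_\theta\Big(\int_{B_{1/2}}Z+\eta\Big).$$
Fix $\theta$ with $C_0\theta\le1/2$, and put $V=M+c_1G$ with $c_1$ small. In the original scale, the last two inequalities give
$$V(\theta r)\le V(r)-\tfrac12c_1G(r)+C\eta,\qquad V(\theta r)\lesssim1.\tag{4.6}$$

Call $r$ *thin* if $G(r)+\eta\le\delta_0M(r)$, and *thick* otherwise, where $\delta_0$ is a small constant. At a thick radius, (4.6) gives
$$V(\theta r)\le(1-c_2)V(r)+C\eta\tag{4.7}$$
for some $c_2>0$. We claim that at a thin radius
$$L(\theta r)\le\tfrac12\theta^dL(r)+\varepsilon,\qquad L(\theta r)\lesssim1/\eta.\tag{4.8}$$

Again let $r=1$. Apply (4.5) to $\omega=\lambda\chi_{B_{1/2}}dx$, using (4.3) and $n\lambda=0$. This gives $M(1)\int_{B_{1/2}}\lambda\lesssim(L(1)+\varepsilon)G(1)$, which proves the first inequality if $\delta_0$ is small.

For the second, suppose that $\operatorname{osc}_{B_{1/4}}u>1/\eta$. By (3.2), there is an interval $(a,b)$ of length at least $1/(2\eta)$ whose levels all split $B_{1/2}$ into two parts of volume at least $c$. Put
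$$\omega=(b-a)^{-1}\rho w\,\chi_{B_{1/2}\cap\{a<u<b\}}\,dx .$$
By the coarea formula and the relative isoperimetric inequality, its mass is bounded below. By (3.1), it satisfies the growth condition in (4.5) with $\Theta\lesssim1$. Also $\int n\,d\omega\lesssim\eta$, because $n=0$ where $w\ge1$. Thus $M(1)\lesssim G(1)+\eta$, which contradicts thinness for small $\delta_0$. So the oscillation is at most $1/\eta$, and (3.1) completes the proof of (4.8).

Now consider the $2\ell$ radii $\theta^k/2$, $1\le k\le2\ell$. Put $R=\theta^{2\ell+1}/2$ and $r_\eta=Rr_1/8$. If at least $\ell$ of these radii are thick, then (4.6) and (4.7) give
$$V(R)\lesssim(1-c_2)^\ell+\ell\eta .$$
Otherwise, the first thin radius is followed by at least $\ell$ thin ones and fewer than $\ell$ thick ones. Since always $L(\theta r)\le\theta^{-d}L(r)$, (4.8) then gives
$$L(R)\lesssim2^{-\ell}/\eta+\ell\theta^{-d\ell}\varepsilon .$$
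Choose $\ell=\lceil N_2\log(1/\eta)\rceil$ with $N_2$ large, and then $N$ large. Rescale $R$ to $1$. Using (4.6) for the smaller radii, we obtain one of the following alternatives:

- **(a)** $L(1)+\varepsilon\le r_1^{2d}\eta^4$;
- **(b)** $M(r)+G(r)\lesssim\eta\log(1/\eta)$ for $r_1\le r\le1$.

In each case we must show that $E(r_1/8)\le\eta^{1.04}$.

*Step 2: alternative (a).* Put $s=L(1)+\varepsilon$. Let $v$ be the Newtonian potential of $\operatorname{div}(\chi_{B_1}(\nabla u-\sigma))+\chi_{B_1}f$. The weak-type $(1,1)$ estimate gives $\int_{B_1}|\nabla v|^{1/2}\lesssim s^{1/2}$.

The field $\nabla(u-v)$ is harmonic and bounded in $L^{1/2}(B_1)$, hence bounded in $C^1(B_{1/2})$. So $\sigma-\nabla(u-v)$ is bounded on $B_{1/2}$, and the integral of its square there is at most $Cs^{1/2}$. Therefore
$$E(r_1/8)\lesssim r_1^2+r_1^{-d}s^{1/2}\lesssim\eta^2 .$$

*Step 3: under (b), the level sets are flat.* Put $\delta=\eta^{0.525}$, so that $M+G\le\delta^{15/8}$ on $[r_1,1]$. By Hölder's inequality,
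$$\int_{B_r\cap\{n>1/4\}}|\nabla n|\lesssim r^{d-1}G(r)M(r)^{1/8}\le r^{d-1}\delta^{135/64}.$$
There are $O(\log(1/\eta))$ dyadic radii in $[r_1,1]$. The coarea formula therefore provides a regular value $s_0\in(1/4,1/3)$ of $n$ such that $O=\{n>s_0\}$ satisfies $\operatorname{Per}(O,B_r)\lesssim\delta^2r^{d-1}$ for all $r\in[r_1,1]$. Outside $O$ we have $w\ge1/2$.

Define
$$X=\frac{\sigma}{(1+2\varepsilon)\sqrt{1-2\min(n,1/3)}},\qquad S_t=\{u<t\}\cup O .$$
Then $|X|\le1$ and $|\operatorname{div}X|\lesssim\varepsilon+|\nabla n|$. Outside $O$, moreover, $X\cdot\nu\ge1-C\varepsilon$. For a regular value $t$ and $S=S_t$, (3.1) gives
$$\int_{\partial^*S\cap B_r}(1-X\cdot\nu_S)\lesssim\delta^2r^{d-1}\qquad(r_1\le r\le1).$$

For $r_1\le r\le1/2$, let $F$ minimize $\operatorname{Per}(F,B_1)+(\delta/r)|F\triangle S|$ subject to $F\triangle S\subset\overline B_r$. Compare with $S$ and apply the divergence theorem to $X$. Hölder's inequality yields
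$$\int_{\partial^*F\cap\overline B_r}(1-X\cdot\nu_F)+\frac\delta r|F\triangle S|\lesssim r^{d-1}\Big(\delta^2+\delta^{15/8}\big(r^{-d}|F\triangle S|\big)^{1/8}\Big).$$
Consequently
$$|F\triangle S|\lesssim\delta r^d,\qquad\int_{\partial^*F\cap B_r}(1-X\cdot\nu_F)\lesssim\delta^2r^{d-1}.\tag{4.9}$$
The set $F/r$ is a $\delta$-minimizer in $B_1$. By (R2) and (4.9), $\operatorname{fl}_S(\theta_1r)\le\frac12\operatorname{fl}_S(r)+C\delta$. By iteration and the choice of $N_1$,
$$\operatorname{fl}_S(r)\lesssim\delta\qquad(r_1\le r\le r_1/\eta).\tag{4.10}$$

*Step 4: the level sets have a common direction.* The volume $|S_t\cap B_{r_1}|$ depends continuously on $t$ and ranges from $|O\cap B_{r_1}|\lesssim\delta r_1^d$ to $|B_{r_1}|$. For each $|y|\le r_1/4$, choose a regular value $t(y)$ for which it is within $\delta r_1^d$ of $|\{x_1<y\}\cap B_{r_1}|$.

Let $\{x\cdot e_r<b_r\}$ be optimal half-spaces for $S_{t(y)}$ at the radii $r=2^ir_1\le r_1/\eta$. Initially $|b_{r_1}|\le r_1/3$. Comparing consecutive half-spaces by (4.10) gives inductively
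$$|e_{2r}-e_r|+r^{-1}|b_{2r}-b_r|\lesssim\delta,\qquad|b_r|\le r_1/3+C\delta r .$$
At the largest of these radii we have $|b_r|\lesssim\delta r$. Since the sets $S_t$ are nested, (4.10) then shows that the normals at that radius, for different $y$, differ by $O(\delta)$.

Put $\delta'=\delta\log(1/\eta)$ and rescale $r_1$ to $1$. We have found a single unit vector $e$ such that, with $H_y=\{x\cdot e<y\}$,
$$|(S_{t(y)}\triangle H_y)\cap B_1|\lesssim\delta'\qquad(|y|\le1/4).$$
Let $F_y$ be the set of Step 3 associated with $S_{t(y)}$ at this radius. By (4.9) and (R1), $(F_y\triangle H_y)\cap B_{1/2}$ lies in $\{|x\cdot e-y|\le C\delta'\}$.

Take a cutoff $0\le\zeta\le1$ supported in $B_{1/4}$ and equal to one on $B_{1/8}$. Apply the divergence theorem to $\zeta^2(X-e)$ on $H_y$ and on $F_y$. Since $(e-X)\cdot\nu_F\le1-X\cdot\nu_F$, (4.9) gives
$$\int_{\partial H_y}\zeta^2(1-X\cdot e)\lesssim\delta^2+\int_{\{|x\cdot e-y|\le C\delta'\}}\big(\zeta^2|\operatorname{div}X|+\zeta|X-e|\big).$$
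Integrate in $y$ and use $|X-e|^2\le2(1-X\cdot e)$. For $J=\int\zeta^2|X-e|^2$ we obtain $J\lesssim\delta^2+\delta'(\delta^{15/8}+J^{1/2})$, so $J\lesssim\delta'^2$.

Finally, $|\sigma-X|\lesssim n+\varepsilon$, and Poincaré's inequality gives $\langle n^2\rangle_1\le\langle n^{8/7}\rangle_1\lesssim\delta^2$. Thus $E(1/8)\lesssim\eta^{1.05}\log^2(1/\eta)$, which suffices for small $\eta_0$. ∎

**COROLLARY 4.3.** *There are $\eta_*,\beta,C>0$ such that every minimal flow in $B_2$ with $|\operatorname{div}\sigma|\le\eta_*$ and $E(1)\le\eta_*$ satisfies $E(r)\le Cr^{2\beta}$ for $0<r\le1$.*

*Proof.* Under the hypotheses of Proposition 4.2, we have $E\le\eta$ on all of $(0,1]$. Otherwise, let $[s,1]$ be the maximal interval on which this holds, so that $E(s)=\eta$. The proposition applied in $B_{s/r_\eta}$ gives $E(s)<\eta$, a contradiction. Applying it in all smaller balls then gives $E\le\eta^{1.04}$ on $(0,\eta^N]$.

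Approximate $\sigma$ by Lemma 3.1. If $\eta_*$ is small, the approximants eventually satisfy these hypotheses with $\eta=\eta_0$. Define
$$\eta_{k+1}=\eta_k^{1.04},\qquad R_0=\eta_0^N,\qquad R_{k+1}=\eta_k^NR_k .$$
Since $R_k\le\eta_k^N$, the approximants are eventually $\eta_k^N$-solutions in $B_{R_k}$, for each fixed $k$. Induction and passage to the limit give $E\le\eta_k$ on $(0,R_k]$. As $R_k=R_0(\eta_k/\eta_0)^{25N}$, the assertion follows. ∎

## 5. The Liouville theorem

Call an entire flow *singular* if $E(r)\ge\eta_*$ for every $r>0$. The singular flows form a compact set that is invariant under dilations.

By Corollary 4.3, a nonconstant entire flow has $E(r)>\eta_*$ for all large $r$. Hence every limit of its dilations $\sigma(R\,\cdot)$ as $R\to\infty$ is singular. We call such a limit a *blow-down*. To prove Theorem 2.3, we must exclude singular flows. Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$, and let $B'_R$ denote balls in $\mathbb R^{d-1}$.

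### 5.1. Reduction to a half-space

If an entire flow calibrates $\{y<c\}$, we may replace it by $e_d$ on either side of $\{y=c\}$ and obtain another entire flow. Indeed, any competitor of the new field also calibrates $\{y<c\}$. Its difference from that field therefore splits into two divergence-free fields, one on each side, and minimality applies to each separately.

**LEMMA 5.1.** *If a singular flow exists, then one exists with $\sigma=e_d$ on $\{y<0\}$.*

*Proof.* We first find a singular flow that calibrates a half-space. Take an approximating sequence for a singular flow, with $\operatorname{div}\sigma_j=0$ and $u_j(0)=0$. If the oscillations on $B_1$ are unbounded, Lemma 3.2 applies. Otherwise, choose a smooth compactly supported $k\ge0$ with $k(u_j)=1$ on $B_1$.

Omitting the index $j$, define
$$b(w)=(1-1/w)_+,\qquad\Gamma(w)=\int_0^wb(s)\rho(s)s^{-2}\,ds .$$
Then $0\le\Gamma\le b\le1$. We have $\liminf\int_{B_1}\Gamma w>0$. Otherwise $\nabla u_j-\sigma_j\to0$ in $L^1(B_1)$ along a subsequence, so $\sigma$ would be harmonic there and could not be singular.

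Let $\psi\ge0$ be compactly supported and of class $C^{1,1}$. Test $\operatorname{div}(A\nabla\partial_iu)=0$ with $k(u)\psi\,b\,\nu_i$ and sum over $i$. Dropping a nonnegative term gives
$$\int k\psi\,b'A\nabla w\cdot\nabla w\le-\int kw\,P\nabla\Gamma\cdot\nabla\psi-\int b\rho'\,\partial_\nu w\,(k\,\partial_\nu\psi+\psi k'w).$$
Integrate the first term on the right by parts, using
$$P\nabla u=0,\qquad\operatorname{div}(wP)=-(\operatorname{div}\nu)\nabla u,\qquad\operatorname{div}\nu=-\rho'\partial_\nu w/\rho .$$
The right-hand side becomes $\int k\Gamma wP:\nabla^2\psi$ plus terms bounded by $C\int bw\rho'|\partial_\nu w|\sqrt{k\psi}$. By Young's inequality, these are absorbed by the normal part of the left-hand side, at the cost of
$$C\int_{\operatorname{supp}\psi}\rho'w^2(w-1)_+^2=O(\varepsilon_j^2).$$
Since $w|P\nabla\Gamma|^2\le2b'(\rho/w)|P\nabla w|^2$, we conclude that
$$\int k\psi w|P\nabla\Gamma|^2\le2\int k\Gamma w\,P:\nabla^2\psi+o(1).\tag{5.1}$$

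Take $\psi=\psi_{1,R}$ and use (3.1) and (4.1). For each fixed $R\ge4$ and large $j$,
$$c\le R^{1-d}\int_{B_R}k\Gamma w\le C,$$
with $c,C>0$ independent of $R$. Moreover, $\psi_{1,R}\gtrsim(1+|x|)^{3-d}$ on $B_{R/2}$. So a subsequence of the measures $kw|P\nabla\Gamma|^2dx$ has a weak limit $\varpi$ with $\int(1+|x|)^{3-d}d\varpi<\infty$. Since $d>3$, dominated convergence gives $\varpi(\overline B_R)=o(R^{d-3})$.

Consider $Y_j=k(u_j)\Gamma\nabla u_j$. It satisfies $\sigma_j\cdot Y_j\ge|Y_j|$ and $|\operatorname{curl}Y_j|\lesssim kw|P\nabla\Gamma|$. By the Cauchy–Schwarz inequality and (3.1),
$$\limsup_j\int_{B_R}|\operatorname{curl}Y_j|=o(R^{d-2}).$$
Pass to a diagonal sequence of the fields $RY_j(R\,\cdot)$ and $\sigma_j(R\,\cdot)$ with $R\to\infty$, keeping the names $Y_j$ and $\sigma_j$. Now $\sigma_j$ converges to a singular flow $\hat\sigma$. The fields $Y_j$ are bounded in $L^1_{\rm loc}$, have mass at least $c$ in $B_1$, and their curls tend to zero in $L^1_{\rm loc}$.

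The averaged Poincaré homotopy operator on a ball has a kernel of order $|x-\tilde x|^{1-d}$ [14], so it is bounded on $L^1$. Thus $Y_j-\nabla v_j\to0$ in $L^1_{\rm loc}$ for suitable $v_j$, and we may assume that $v_j\to v$ in $L^1_{\rm loc}$. For $\vartheta\ge0$,
$$-\int v\,\hat\sigma\cdot\nabla\vartheta\ge\limsup\int\vartheta|Y_j|\ge\int\vartheta\,d|Dv| .$$
The first inequality shows that $v$ is not constant. By the coarea formula, $\hat\sigma$ calibrates almost every set $\{v<t\}$, hence a half-space.

After a blow-down and a rotation, this half-space is $\{y<0\}$. The flow differs from $e_d$ on at least one side. Replacing $\hat\sigma(x)$ by $\hat\sigma(-x)$ if necessary, assume that this is the upper side. Replace the flow by $e_d$ on the lower side and take another blow-down. ∎

### 5.2. Potentials

A *potential* of an entire flow is a function $u:\mathbb R^d\to[-\infty,\infty]$ that is the almost everywhere limit of an approximating sequence with $\operatorname{div}\sigma_j=0$. Potentials exist by Lemma 3.1 and (3.1). Write $\overline u$ and $\underline u$ for the essential upper and lower limits of $u$.

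By (3.2), $\overline u(x)$ and $\underline u(x)$ are the largest and smallest limits of $u_j(x_j)$ with $x_j\to x$. The pairs $(\sigma,u)$ are invariant under translations, dilations, and addition of constants to $u$. By a diagonal argument, every sequence of pairs has a subsequence that converges to a pair, in $L^2_{\rm loc}$ and almost everywhere, respectively. Along such a subsequence, (3.2) gives, for $x_k\to x$,
$$\underline u(x)\le\liminf\underline u^k(x_k),\qquad\overline u(x)\ge\limsup\overline u^k(x_k).$$
Likewise, the conclusion of Lemma 3.2 holds if $\underline u^k(x_k)\le t_k$, $\overline u^k(\tilde x_k)\ge\tilde t_k$, and $\tilde t_k-t_k\to\infty$.

Let $\mathcal M^\pm$ be the Pucci operators on $\mathbb R^{d-1}$ with ellipticity constants $1/5$ and $1$.

**LEMMA 5.2.** *Every pair $(\sigma,u)$ has the following properties.*

1. *If $\sigma=e_d$ for $y$ in an open interval, then $\underline u(\tilde x)\ge\overline u(x)+\tilde y-y$ whenever $y<\tilde y$ lie in that interval. The converse holds if $u$ is locally bounded there.*
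2. *Let $V$ be bounded and Lipschitz with $0\le V'\le1$. Let $D$ be a compact cylinder, and let $\phi(x')$ be smooth with $|\nabla\phi|\le2$ on $D$. If $\mathcal M^+(\nabla^2\phi)<0$ on $D$, then $V(\overline u)-y-\phi$ attains its maximum over $D$ on $\partial D$. If $\mathcal M^-(\nabla^2\phi)>0$ on $D$, then $V(\underline u)-y-\phi$ attains its minimum on $\partial D$.*
3. *If $c\in\mathbb R$ and $\underline u\ge cy$ on $\{y>0\}$, with equality at a point $(x_0',y_0)$ of this set, then equality holds on all of $\{y=y_0\}$.*

*Proof.* (1) Let $v_j$ be the truncation of $u_j$ to $[a,b]$. For $\vartheta$ supported in the slab, integration by parts gives $\int\vartheta(\sigma_j-e_d)\cdot\nabla v_j\to0$. Since $(1-w_j)_+\le|\sigma_j-e_d|\to0$ in $L^2_{\rm loc}$, it follows that $|\nabla v_j|-\partial_yv_j\to0$ in $L^1_{\rm loc}$. Hence the limit $v$ depends only on $y$, and $\partial_yv\ge\chi_{\{a<u<b\}}$. This proves the inequality.

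Conversely, the inequality means that $u-y$ agrees almost everywhere with a nondecreasing function of $y$. Since $0<a_\varepsilon'\le I$ and $a_\varepsilon(e_d)=e_d$, for $\vartheta\ge0$ we have
$$\int\vartheta|\sigma-e_d|^2\le\lim\int\vartheta(\sigma_j-e_d)\cdot\nabla(u_j-y)=-\int(u-y)(\sigma-e_d)\cdot\nabla\vartheta\le0 .$$
For the last step, mollify $u-y$, integrate by parts, and use $\sigma\cdot e_d\le1$.

(2) Suppose that the first assertion fails. By uniform approximation, we may assume that $V$ is smooth, with $V''$ bounded and $V'\le1-\delta$ for some $\delta>0$. Then $V(u_j)-y-\phi$ has an interior maximum for large $j$. At that point $V'\nabla u_j=(\nabla\phi,1)$, so $w\ge(1-\delta)^{-1}$. Take the trace of the Hessian against $(w/\rho)A$, using $A:\nabla^2u_j=0$:
$$V''w^3\rho'/\rho\le\big(P+(w\rho'/\rho)\,\nu\otimes\nu\big):\nabla^2\phi .$$
The terms containing $\rho'$ tend to zero. The horizontal block of $P$ has eigenvalues in $[1/5,1]$. This contradicts $\mathcal M^+(\nabla^2\phi)<0$. The second assertion is proved in the same way.

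(3) Otherwise $\underline u-cy$ has a positive lower bound on some cylinder $\{|x'-x_1'|\le r,\ |y-y_0|\le r\}$ with $r<y_0$. Put $R=2|x_0'-x_1'|$ and
$$q=|x'-x_1'|^2+(R/r)^2(y-y_0)^2,\qquad\chi=cy+\delta\big(e^{-kq}-e^{-kR^2}\big).$$
On $D=\{q\le R^2,\ |x'-x_1'|\ge r\}$, the horizontal gradient of $q$ has length at least $2r$. So $a_\varepsilon'(\xi)\nabla q\cdot\nabla q$ has a positive lower bound on $D$, uniformly in $\varepsilon$ and in $\xi$ near $ce_d$.

Choose $k$ large and then $\delta$ small. Then $\operatorname{div}a_\varepsilon(\nabla\chi)>0$ in $D$ and $\chi\le\underline u$ on $\partial D$. Comparison with $u_j$ gives $\underline u(x_0',y_0)\ge\chi(x_0',y_0)>cy_0$, a contradiction. ∎

Given $T,\delta>0$ and $\Lambda\ge1$, call $x'$ *good* if
$$\tilde y-y\le(\tilde t-t)_++\delta T\tag{5.2}$$
whenever $(z',y)$ and $(\tilde z',\tilde y)$ lie within distance $3\Lambda T$ of $(x',0)$, and the real numbers $t,\tilde t$ satisfy $\overline u(z',y)\ge t$ and $\underline u(\tilde z',\tilde y)\le\tilde t$.

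**LEMMA 5.3.** *Let $(\sigma,u)$ be a pair with $\sigma=e_d$ on $\{y<0\}$. For $R\ge T$, the fraction of points in $B'_R$ that are not good is at most $C(\Lambda,\delta)(T/R)^2$. Moreover, every half-space calibrated by $\sigma$ has the form $\{y<c\}$.*

*Proof.* Assume $T=1$, and put $\tau=\sigma-e_d$. Then $|\tau|^2\le-2\tau_d$. Test $\operatorname{div}\tau=0$ with $\vartheta(x')^2(h-y)_+$, where $\vartheta$ is a cutoff for $B'_R$. The Cauchy–Schwarz inequality gives
$$\int_{B'_R\times(0,h)}|\tau|^2\lesssim h^3R^{d-3}.\tag{5.3}$$

There is $h=h(\Lambda,\delta)$ such that $x'$ is good whenever $\int_{B_h(x',0)}|\tau|^2\le1/h$. Otherwise, normalize $x'=0$ and $t=0$ and pass to a limit pair. It has $\sigma\equiv e_d$ and violates Lemma 5.2(1). The first assertion now follows from (5.3) and Chebyshev's inequality.

A nonhorizontal hyperplane enters $\{y<0\}$, where the flux density through it is less than one. The fluxes through horizontal discs of radius $R$ at two fixed heights differ by $O(R^{d-2})$, which excludes the half-spaces $\{y>c\}$. ∎

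### 5.3. Proof of Theorem 2.3

By Lemma 5.1, it suffices to exclude singular flows with $\sigma=e_d$ on $\{y<0\}$. Suppose that this compact class is not empty.

We call viscosity solutions of $\mathcal M^+\ge0$ *subsolutions*, and viscosity solutions of $\mathcal M^-\le0$ *supersolutions*. For a continuous nonnegative subsolution $g$ and supersolution $h$ on $\mathbb R^{d-1}$, [8, Theorem 4.8] gives, with some $s>0$,
$$\sup_{B'_{R/2}}g\lesssim R^{1-d}\int_{B'_R}g,\qquad\Big(R^{1-d}\int_{B'_R}h^s\Big)^{1/s}\lesssim\inf_{B'_R}h.\tag{5.4}$$

*Step 1: normalization.* No flow in the class calibrates $\{y<c\}$ with $c>0$. Otherwise, replace it by $e_d$ above height $c$. The result has $E(r)\to0$ as $r\to\infty$ and is therefore constant. So the original flow equals $e_d$ near the origin, which is impossible.

By Lemmas 3.2 and 5.3 and compactness, the potentials that come from approximants with $u_j(e_d)=0$ are therefore bounded on each compact subset of $\{y>0\}$, uniformly over the class. By dilation, $\overline u$ and $\underline u$ take their values on $\{0\}\times[r,2r]$ in an interval of length $Cr$. After adding a constant, we thus have
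$$|\overline u(0,y)|+|\underline u(0,y)|\le Cy\qquad(y>0).$$
Let $\mathcal G$ be the set of pairs normalized in this way. It is compact and invariant under dilations. The following steps apply to every pair in $\mathcal G$.

*Step 2: boundary values.* Put $b(x')=\overline u(x',0)$. There is $C$ such that
$$\underline u(x',y)\ge b(x')-Cy\qquad(y>0).\tag{5.5}$$
Otherwise, horizontal translations, dilations, and Lemma 3.2 would produce a calibrated open half-space $S$ with $e_d\in\overline S$ and $0\notin S$, contrary to Lemma 5.3. Together with upper semicontinuity, (5.5) gives $b(0)=0$. Also, Lemma 5.2(1) gives $\overline u-y\le\inf b$ on $\{y<0\}$.

Suppose that $\inf b<T-\delta<T\le b(x_0')$ for some $x_0'$. The upper semicontinuous function
$$g(x')=\max\Big\{T-\delta,\ \sup_y\big[\min(\overline u(x',y),T)-y\big]\Big\}$$
is at most $T$, with equality exactly where $b\ge T$. Where $g>T-\delta$, the supremum is attained at some $y\in[0,\delta]$. By Lemma 5.2(2), $g$ is a subsolution with respect to test functions of small gradient. Hopf's proof of the strong maximum principle uses only such functions. Hence $g\equiv T$, which contradicts $\inf b<T$.

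Thus $b\equiv0$, and $\overline u\le y$ on $\{y\le0\}$.

*Step 3: $\underline u\ge y$ for $y>0$.* By (5.5), $c=\inf_{y>0}\underline u/y$ is finite. Move the points of a minimizing sequence to $e_d$ by horizontal translations and dilations. The limit pair satisfies $\underline u\ge cy$ on $\{y>0\}$, with equality at $e_d$. By Lemma 5.2(3), equality holds on $\{y=1\}$.

Apply (5.2) to this limit pair at a good point, with $T=1$, heights $1/2$ and $1$, and levels $c/2$ and $c$. We get $1/2\le(c/2)_++\delta$ for every $\delta>0$. So $c\ge1$.

*Step 4: strict inequality in cones.* For $T>0$ define
$$g_T(x')=\sup_{z',\,y\ge0}\Big[\min(\overline u(z',y),T)-y-\frac{|z'-x'|^2}{4T}\Big],$$
$$h_T(x')=\inf_{z',\,y\ge0}\Big[\max(\underline u(z',y),T)-y+\frac{|z'-x'|^2}{4T}\Big].$$
By Steps 2 and 3, both take values in $[0,T]$. They are semiconvex and semiconcave, respectively, and only points with $|z'-x'|\le2T$ matter.

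The function $g_T$ is a subsolution. This is clear where it vanishes. Elsewhere the supremum is attained with $0<y<T$. A test function touching $g_T$ from above at $x'$ has gradient $(z'-x')/(2T)$ there, of length at most one. Translate it by $z'-x'$ and apply Lemma 5.2(2), with $V$ a bounded truncation of $\min(\cdot,T)$.

Suppose that $\underline u=y$ at a point of height $y_0>0$. By Lemma 5.2(3), this holds on the whole hyperplane $\{y=y_0\}$. Take $T=y_0/2$. Then (5.2), with $\tilde y=\tilde t=y_0$, gives $g_T\le\delta T$ at good points. Apply (5.4) to $(g_T-\delta T)_+$, use Lemma 5.3, and let $R\to\infty$ and then $\delta\to0$. We obtain $g_T\equiv0$. Hence $u=y$ for $0<y<T$, and $\sigma=e_d$ there by Lemma 5.2(1). This contradicts singularity.

So $\underline u>y$ on $\{y>0\}$. By compactness and dilation invariance of $\mathcal G$, for every $k$ there is $c(k)>0$ such that
$$\underline u(x',y)\ge(1+c(k))y\qquad(y>0,\ |x'|\le ky).\tag{5.6}$$
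In particular, the infimum defining $h_T$ is attained at locally bounded heights. Thus $h_T$ is a supersolution, by the argument used for $g_T$. Furthermore, (5.6) gives constants $c_0,c'(k)>0$ with
$$g_T(0)\ge c_0T,\qquad h_T\ge c'(k)T\quad\text{on }B'_{kT}.\tag{5.7}$$
For the second inequality, distinguish the cases $y\le T/2$ and $y>T/2$.

*Step 5: a global lower bound.* At every good point,
$$h_T\ge\min\{g_T-\delta T,\ h_{\Lambda T}\}.\tag{5.8}$$
To see this, take a minimizer $(\tilde z',\tilde y)$ for $h_T$, and put $\tilde t=\max(\underline u(\tilde z',\tilde y),T)$. If $\tilde t\ge\Lambda T$, the same point shows that $h_{\Lambda T}\le h_T$. Otherwise $\tilde y\le\tilde t<\Lambda T$. Then apply (5.2) with a maximizer $(z',y)$ for $g_T$ and $t=\min(\overline u(z',y),T)$. This gives $\tilde t-\tilde y\ge t-y-\delta T$, and hence $h_T\ge g_T-\delta T$.

By (5.7) and (5.4), applied to $(g_T-c_0T/2)_+$, we have $g_T\ge c_0T/2$ on a fixed fraction of every ball $B'_R$. Take $\delta=c_0/4$. By Lemma 5.3, at least half of these points are good if $R\ge C_\Lambda T$. Now (5.8) and the second inequality in (5.4) yield
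$$\inf_{B'_R}h_T\ge c_3\min\Big\{c_0T/4,\ \inf_{B'_R}h_{\Lambda T}\Big\}\qquad(R\ge C_\Lambda T),$$
where $c_3\in(0,1/2)$ does not depend on $\Lambda$.

Choose $\Lambda=1/c_3$, fix $R$, and put $\iota(T)=T^{-1}\inf_{B'_R}h_T$. Then
$$\iota(T)\ge\min\{c_0c_3/4,\ \iota(\Lambda T)\}\qquad(T\le R/C_\Lambda).$$
For $T\ge R/C_\Lambda$, (5.7) bounds $\iota(T)$ below. Iterating, we obtain a positive lower bound independent of $R$ and $T$. Thus $h_T\ge c_4T$ on all of $\mathbb R^{d-1}$, for every $T>0$.

*Step 6: conclusion.* Now take $\Lambda\ge1/c_4$, so that $h_{\Lambda T}\ge T\ge g_T$. By (5.8) and Lemma 5.3, for every $\delta>0$ we have $h_T\ge g_T-\delta T$ outside a set of asymptotic density zero.

Apply the second inequality in (5.4) to $h_T-\inf h_T$ and to $\sup g_T-g_T$. Both functions are at most $\delta T$ outside sets of asymptotic density zero. Consequently
$$\inf h_T\ge\sup g_T\qquad(T>0).$$
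For $x,\tilde x$ in the upper half-space, choose $T=\overline u(x)$. We obtain $\max(\underline u(\tilde x),T)-\tilde y\ge T-y$. If $\tilde y>y$, this says that $\underline u(\tilde x)\ge\overline u(x)+\tilde y-y$. By Lemma 5.2(1), $\sigma\equiv e_d$, which is not singular. ∎

### 5.4. Proof of the estimate in Theorem 2.2

There is $J\ge\eta_*^{-1/2}$ such that every minimal flow in $B_{2J}$ with $|\operatorname{div}\sigma|\le J^{-2}$ satisfies $E(1)\le\eta_*$. Otherwise Lemmas 3.1 and 3.3 would give an entire flow with $E(1)\ge\eta_*$, contrary to Theorem 2.3.

Let $\sigma$ be a minimal flow in $B_{2R}$, and put $r_0=c\,(R^{-1}+\|\operatorname{div}\sigma\|_{L^\infty})^{-1}$ with $c$ small. Rescale $B_{r_0}(x)$ to $B_1$, for any $x\in B_{3R/2}$, and apply Corollary 4.3. The mean square oscillation of $\sigma$ on $B_r(x)$ is then at most $C(r/r_0)^{2\beta}$ for $r\le r_0$. Campanato's criterion [17, Chapter 1] and $|\sigma|\le1$ give the estimate. ∎

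## Appendix A. Proof of Lemma 3.1

Assume $R=1$, and write $B=B_1$ and $f=\operatorname{div}\sigma$. Fenchel duality gives
$$\inf_{\psi\in H^1(B)}\int_B\big(\Phi_1(\nabla\psi)-\sigma\cdot\nabla\psi\big)=-\min\Big\{\frac12\int_B|\tau|^2:\ |\tau|\le1,\ \tau-\sigma\perp\nabla H^1(B)\Big\}.$$
Every such $\tau$, extended by $\sigma$, is a competitor. Hence the minimum is attained at $\sigma$. We can therefore choose $\psi\in C^\infty(\overline B)$, and then an arbitrarily small $\varepsilon'$, such that
$$\mathcal E=\int_B\Big(\varphi_{\varepsilon'}(\nabla\psi)+\tfrac12|\sigma|^2-\sigma\cdot\nabla\psi\Big)$$
is as small as desired.

Let $g$ be smooth on $\overline B$ with $|g|\le\varepsilon/2$, and let $t>0$ be small. We solve
$$\operatorname{div}a_{\varepsilon'}(\nabla v)=g+tv\ \text{ in }B,\qquad v=\psi\ \text{ on }\partial B.\tag{A.1}$$
Put $b_\pm=\psi\pm k(1-|x|^2)$. Since $\operatorname{tr}a_{\varepsilon'}'(\xi)\ge1/\max(1,|\xi|)$, we have
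$$\pm\operatorname{div}a_{\varepsilon'}(\nabla b_\pm)\le-\frac{2k-C_\psi}{2k+C_\psi}\le-\frac12$$
for large $k$ depending only on $\psi$. Let $H=\|\psi\|_{L^\infty}+k$, and require $tH\le\varepsilon/2$. Then $b_\pm$ are barriers for (A.1).

Let $W$ exceed $\|\nabla b_\pm\|_{L^\infty}$ and $\|\nabla g\|_{L^\infty}/t$. Modify $\rho_{\varepsilon'}$ beyond $W$ so that the equation becomes uniformly elliptic, and solve it by convex minimization. Comparison gives $b_-\le v\le b_+$, so $|v|\le H$. Comparison with $v(\cdot+h)\pm W|h|$ on $B\cap(B-h)$ gives $|\nabla v|\le W$. Thus $v$ solves (A.1) itself, and it is smooth in $B$ by interior regularity [12]. If $f=0$, the same construction works with $g=0$ and $t=0$.

Put $\hat\sigma=a_{\varepsilon'}(\nabla v)$, so that $|\operatorname{div}\hat\sig|\le\varepsilon$. The conjugate $\varphi_{\varepsilon'}^*$ is $1$-strongly convex and equals $|\cdot|^2/2$ on the unit ball. Therefore
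$$\tfrac12|\sigma|^2\ge\varphi^*_{\varepsilon'}(\hat\sigma)+\nabla v\cdot(\sigma-\hat\sigma)+\tfrac12|\sigma-\hat\sigma|^2 .$$
Insert $\varphi^*_{\varepsilon'}(\hat\sigma)\ge\hat\sigma\cdot\nabla\psi-\varphi_{\varepsilon'}(\nabla\psi)$ and integrate:
$$\frac12\int_B|\sigma-\hat\sigma|^2\le\mathcal E+\int_B(\hat\sigma-\sigma)\cdot\nabla(v-\psi)\le\mathcal E+2H\big(\|g-f\|_{L^1}+tH|B|\big).$$
The constant $H$ does not depend on $g$ or $t$. Taking $g$ close to $f$ in $L^1$ and $t$ small completes the proof. ∎

## REFERENCES

[1] J.-F. Babadjian and G. A. Francfort, *Continuity equation and characteristic flow for scalar Hencky plasticity*, arXiv:2005.07612.

[2] J.-F. Babadjian and G. A. Francfort, *Uniqueness, regularity and characteristic flow for a non strictly convex singular variational problem*, arXiv:2312.01849.

[3] S. Bartels and A. Kaltenbach, *Error estimates for total-variation regularized minimization problems with singular dual solutions*, arXiv:2201.04055.

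[4] S. Bartels, R. Tovey, and F. Wassmer, *Singular solutions, graded meshes, and adaptivity for total-variation regularized minimization problems*, ESAIM Math. Model. Numer. Anal., 56 (2022).

[5] A. Bensoussan and J. Frehse, *Regularity Results for Nonlinear Elliptic Systems and Applications*, Springer, Berlin, 2002.

[6] E. Bombieri, E. De Giorgi, and E. Giusti, *Minimal cones and the Bernstein problem*, Invent. Math., 7 (1969), pp. 243–268.

[7] H. Brezis and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France, 96 (1968), pp. 153–180.

[8] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*, AMS, Providence, RI, 1995.

[9] A. Chambolle, M. Goldman, and M. Novaga, *Fine properties of the subdifferential for a class of one-homogeneous functionals*, Adv. Calc. Var., 8 (2015), pp. 31–42.

[10] M. Cicalese and G. P. Leonardi, *A selection principle for the sharp quantitative isoperimetric inequality*, Arch. Ration. Mech. Anal., 206 (2012), pp. 617–643.

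[11] D. De Silva and O. Savin, *Minimizers of convex functionals arising in random surfaces*, Duke Math. J., 151 (2010), pp. 487–532.

[12] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[13] M. Hintermüller and G. Stadler, *An infeasible primal-dual algorithm for total bounded variation–based inf-convolution-type image restoration*, SIAM J. Sci. Comput., 28 (2006), pp. 1–23.

[14] T. Iwaniec and A. Lutoborski, *Integral estimates for null Lagrangians*, Arch. Ration. Mech. Anal., 125 (1993), pp. 25–79.

[15] G. P. Leonardi and G. Saracco, *Rigidity and trace properties of divergence-measure vector fields*, arXiv:1708.01393.

[16] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*, Cambridge University Press, Cambridge, 2012.

[17] J. Malý and W. P. Ziemer, *Fine Regularity of Solutions of Elliptic Partial Differential Equations*, AMS, Providence, RI, 1997.

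[18] N. G. Meyers and W. P. Ziemer, *Integral inequalities of Poincaré and Wirtinger type for BV functions*, Amer. J. Math., 99 (1977), pp. 1345–1360.

[19] J. H. Michael and L. M. Simon, *Sobolev and mean-value inequalities on generalized submanifolds of $\mathbb R^n$*, Comm. Pure Appl. Math., 26 (1973), pp. 361–379.

[20] J. Simons, *Minimal varieties in Riemannian manifolds*, Ann. of Math., 88 (1968), pp. 62–105.
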